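\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{\textsc{A short proof of global convergence for gradient methods with approximately optimal stepsizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Chu and Liu proved that their gradient methods with approximately optimal stepsizes drive the gradient to zero whenever the objective is bounded below and has a uniformly continuous gradient. We prove this theorem by a direct count. At an iterate whose gradient has norm at least $\varepsilon$, the line search never tries a step shorter than a fixed length. Each such iterate therefore lowers the reference value by a fixed amount, so there are only finitely many of them. The same argument shows that the line search terminates and gives an explicit iteration bound. A separate example shows that the bound on the averaging weights used in the proof cannot be dispensed with.

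\medskip
\noindent\textbf{Keywords} Gradient method. Approximately optimal stepsize. Nonmonotone line search. Global convergence. Uniform continuity

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C30 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

This note concerns the problem
\[
\min_{x\in\mathbb R^n} f(x),
\]
for a function $f$ with continuous gradient $g$, and its solution by iterations of the form
\[
x_{k+1}=x_k-\alpha_k g_k .
\]
We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and the norm $\|\cdot\|$ is Euclidean.

Efficient stepsizes, beginning with those of Barzilai and Borwein \cite{BB}, need not decrease $f$ at every iteration. They are usually safeguarded by a nonmonotone line search, which compares a trial value with a maximum \cite{GLL} or a weighted average \cite{ZH} of earlier values. Liu, Chu and Liu \cite{LCL} combined the averaged rule with stepsizes derived from regularization models. They obtained two methods, jointly called GM\_AOS (Reg). Their main theorem \cite[Theorem 4.1]{LCL} states that $\|g_k\|\to0$ if $f$ is bounded below and $g$ is uniformly continuous.

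When $g$ is Lipschitz continuous, results of this kind have direct proofs, since the accepted stepsizes are bounded away from zero. Zhang and Hager \cite{ZH} argued in this way in 2004. Sachs and Sachs \cite{SS} developed a general framework for nonmonotone rules. For one class of such rules, and again with a Lipschitz gradient, Grapiglia and Sachs \cite[Lemma 2.11 and Theorem 3.3]{GS} deduced convergence by counting the iterates with a large gradient.

Without a Lipschitz constant, the usual argument passes to a subsequence on which the stepsizes vanish, recovers the last rejected trial, and takes limits. This is the route of \cite{LCL}. Subsequence arguments are also used by De Marchi \cite[Lemma 4.4]{DM}, for accumulation points of proximal gradient methods, and in 2026 by Galli et al.\ \cite[Theorem B.18]{Galli}, for a variant of the averaged rule on a compact level set. Another route uses forcing functions and the reverse modulus of continuity of $g$. Ortega and Rheinboldt \cite[Section 14.2]{OR} treat monotone rules in that way, and Yu and Lin \cite{YL} apply forcing functions to nonmonotone rules.

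\textbf{Contributions.} We prove the theorem of \cite{LCL}, under its original assumptions, by an argument as short as the one for Lipschitz gradients. We fix a threshold for $\|g_k\|$ first, and then bound from below the length $\alpha\|g_k\|$ of \emph{every} trial step. This one bound covers the iterations that backtrack, those that do not, and the termination of the line search. No subsequence, auxiliary limit, forcing function or argument by contradiction is needed, and the only outside result used is the mean value theorem.

The simplification lies in this arrangement, and the ingredients are classical. The decrease of the reference value is due to \cite{ZH}, and a slightly larger bound on the weights appears in \cite{LCL}. Obtaining a steplength from uniform continuity is the idea behind the reverse modulus in \cite{OR}, and the counting is that of complexity analyses such as \cite{GS}.

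Section 2 recalls the methods, and Section 3 contains the whole proof. Section 4, which the proof does not use, explains why the weights must be bounded. Section 5 compares the argument with the original one.

\section{The Gradient Methods}

Fix $\delta,c\in(0,1)$. At the iterate $x_k$, a trial stepsize $\alpha$ is accepted if
\begin{equation}\label{accept}
f(x_k-\alpha g_k)\le C_k-\delta\alpha\|g_k\|^2 .
\end{equation}
The reference values $C_k$ and the weights $Q_k$ start from $C_0=f_0$ and $Q_0=1$, and obey
\begin{equation}\label{average}
Q_{k+1}=\eta_kQ_k+1,\qquad
C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},
\end{equation}
where
\begin{equation}\label{eta}
\eta_k=\begin{cases}c,&\text{if } k\equiv n-1 \pmod n,\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
The first trial is denoted by $\alpha_k^{(0)}$. A rejected trial $\alpha$ is replaced by
\begin{equation}\label{back}
\alpha^+=\begin{cases}
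\bar\alpha,&\text{if } \alpha>0.1\alpha_k^{(0)}\text{ and }\bar\alpha\in[0.1\alpha_k^{(0)},\,0.9\alpha],\\
0.5\alpha,&\text{otherwise,}
\end{cases}
\end{equation}
where $\bar\alpha$ comes from quadratic interpolation.

\medskip
\noindent\textbf{Algorithm 1} (GM\_AOS (Reg) \cite{LCL}).
\begin{description}\itemsep0pt
\item[Step 0.] Choose $x_0$, $\alpha_0^{(0)}>0$ and $0<\alpha_{\min}\le\alpha_{\max}$. Put $k=0$.
\item[Step 1.] Stop if $g_k=0$.
\item[Step 2.] If $k\ge1$, let $\alpha_k^{(0)}$ be the approximately optimal stepsize of \cite[Section 2]{LCL}, projected onto $[\alpha_{\min},\alpha_{\max}]$.
\item[Step 3.] Starting from $\alpha_k^{(0)}$, apply \eqref{back} until \eqref{accept} holds. Call the result $\alpha_k$.
\item[Step 4.] Put $x_{k+1}=x_k-\alpha_kg_k$, apply \eqref{average}, increase $k$ by one and return to Step 1.
\end{description}

The stopping tolerance is set to zero here, since a positive tolerance only truncates the sequence. The two methods of \cite{LCL} differ only in the formulas behind Step 2, which we shall not need. All we use about the trials is that
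\begin{equation}\label{trials}
\alpha_k^{(0)}\ge a:=\min\{\alpha_0^{(0)},\alpha_{\min}\}>0,
\qquad
0.1\alpha\le\alpha^+\le0.9\alpha .
\end{equation}
The bounds on $\alpha^+$ follow from \eqref{back}, because the trials decrease and so $\alpha\le\alpha_k^{(0)}$.

\section{Convergence Analysis}

We work under the three assumptions of \cite{LCL}.

\smallskip
\noindent D1. $f\in C^1(\mathbb R^n)$.\\
D2. $f_*:=\inf f>-\infty$.\\
D3. The map $g:\mathbb R^n\to\mathbb R^n$ is uniformly continuous.

\begin{lemma}\label{lem}
Let $M=n/(1-c)$. Every iterate satisfies $f_k\le C_k$, and every completed iteration satisfies
\[
C_k-C_{k+1}\ge\frac{\delta}{M}\,\alpha_k\|g_k\|^2 .
\]
\end{lemma}

\begin{proof}
Divide the indices $0,1,2,\dots$ into consecutive blocks of $n$. Within a block, $Q_k$ rises in steps of one. If it starts a block at no more than $cM+1$, as $Q_0$ does, then it ends that block at no more than $cM+n=M$, and starts the next at no more than $cM+1$. Hence $Q_k\le M$ for all $k$.

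By \eqref{average}, $C_{k+1}$ lies between $f_{k+1}$ and $C_k$, and $C_k-C_{k+1}=(C_k-f_{k+1})/Q_{k+1}$. Both claims now follow from \eqref{accept} and $C_0=f_0$.
\end{proof}

\begin{theorem}\label{main}
Under D1, D2 and D3, every line search in Algorithm 1 terminates, and either the algorithm stops with $g_k=0$ or
\[
\lim_{k\to\infty}\|g_k\|=0 .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. By D3 there is $r\in(0,a\varepsilon]$ such that
\begin{equation}\label{radius}
\|g(x)-g(z)\|\le(1-\delta)\varepsilon\qquad\text{whenever }\|x-z\|\le r .
\end{equation}
Consider an iterate with $\|g_k\|\ge\varepsilon$, and call $\alpha\|g_k\|$ the \emph{length} of the trial $\alpha$. A trial of length at most $r$ is accepted: by the mean value theorem, for some $z$ within distance $r$ of $x_k$,
\[
f(x_k-\alpha g_k)=f_k-\alpha\|g_k\|^2+\alpha\,(g_k-g(z))^Tg_k\le C_k-\delta\alpha\|g_k\|^2 ,
\]
since $f_k\le C_k$ and $\|g_k-g(z)\|\le(1-\delta)\|g_k\|$.

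By \eqref{trials}, the first trial has length at least $a\varepsilon\ge r$, and each later trial is at least a tenth as long as a rejected one. So \emph{every trial has length at least $r/10$}. As the lengths shrink geometrically, the search terminates, and Lemma \ref{lem} gives
\[
C_k-C_{k+1}\ge\frac{\delta\varepsilon r}{10M}.
\]
The reference values start at $f_0$, never increase, and satisfy $C_k\ge f_k\ge f_*$. Therefore
\begin{equation}\label{count}
\#\{k:\|g_k\|\ge\varepsilon\}\le\frac{10M(f_0-f_*)}{\delta\varepsilon r}<\infty .
\end{equation}
Since $\varepsilon>0$ was arbitrary, both assertions follow.
\end{proof}

\noindent\textbf{Remark 1.} The count \eqref{count} also bounds the number of iterations under the stopping test $\|g_k\|_\infty\le\varepsilon$ of \cite{LCL}. If $\|g(x)-g(z)\|\le L\|x-z\|^\nu$ with $L>0$ and $0<\nu\le1$, one may take
\[
r=\min\bigl\{a\varepsilon,\ ((1-\delta)\varepsilon/L)^{1/\nu}\bigr\}.
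\]
The bound is then $O(\varepsilon^{-1-1/\nu})$ as $\varepsilon\to0$. For $\nu=1$ this is the familiar order $O(\varepsilon^{-2})$; see \cite{GS}.

\medskip
\noindent\textbf{Remark 2.} Condition \eqref{radius} was used only with $x=x_k$. Hence D3 can be omitted when the iterates are bounded, because $g$ is uniformly continuous on every closed ball. Since $f_k\le C_k\le f_0$, this includes the case of a compact level set $\{x:f(x)\le f_0\}$.

\section{Necessity of Bounded Weights}

The rule \eqref{eta} entered the proof only through $\sup_kQ_k<\infty$. One might hope to shorten the proof by dropping this fact as well. The next result rules that out for any argument that uses only \eqref{trials} about the trials. Its proof builds a function around prescribed iterates by Hermite interpolation, a technique we take from Cartis, Gould and Toint \cite{CGT}.

\begin{proposition}\label{sharp}
Replace \eqref{eta} by any fixed sequence $\eta_k\in(0,1]$ for which $Q_k$ is unbounded, and take $\alpha_k^{(0)}=1$ for all $k$. Then there is a function $f:\mathbb R\to\mathbb R$, bounded below and with Lipschitz derivative, for which the iterates from $x_0=0$ satisfy $|g_k|=1$ infinitely often.
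\end{proposition}

\begin{proof}
Since $Q_{k+1}\le Q_k+1$, a value of $Q$ exceeding $2^j+2j$ is preceded by $2j$ values exceeding $2^j$. So there are indices $k_1<k_2<\cdots$ with $k_j\ge j$ such that $Q_{k+1}\ge2^j$ whenever $|k-k_j|\le j$. Put $h_k=\max_j2^{-|k-k_j|}\in(0,1]$. Then $h_{k_j}=1$ and $1/2\le h_{k+1}/h_k\le2$. Using $Q_{k+1}\ge1$ for the terms with $|k-k_j|>j$, we get
\[
\sum_k\frac{h_k^2}{Q_{k+1}}
\le\sum_j\sum_k\frac{4^{-|k-k_j|}}{Q_{k+1}}
\le\sum_j\bigl(2\cdot2^{-j}+4^{-j}\bigr)<\infty .
\]
Define numbers $x_0=f_0=C_0=0$ and
\[
x_{k+1}=x_k+h_k,\qquad f_{k+1}=C_k-\delta h_k^2,\qquad C_{k+1}=C_k-\delta h_k^2/Q_{k+1}.
\]
They satisfy \eqref{average}, the $f_k$ are bounded, and $x_k\to\infty$. Moreover $|f_{k+1}-f_k|\le4h_k^2$, because $f_1-f_0=-\delta h_0^2$ and
\[
f_{k+1}-f_k=\delta(1-1/Q_k)h_{k-1}^2-\delta h_k^2\qquad(k\ge1).
\]

Let $f(x)=-h_0x$ for $x\le0$. On $[x_k,x_{k+1}]$, let $f$ be the cubic with end values $f_k,f_{k+1}$ and end slopes $-h_k,-h_{k+1}$. The second derivative of this cubic is affine, with end values
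\[
\frac{6(f_{k+1}-f_k)}{h_k^2}+\frac{4h_k+2h_{k+1}}{h_k}
\qquad\text{and}\qquad
-\frac{6(f_{k+1}-f_k)}{h_k^2}-\frac{2h_k+4h_{k+1}}{h_k}.
\]
Both are at most $34$ in absolute value. Thus $f'$ is Lipschitz, and $f\ge f_k-18$ on $[x_k,x_{k+1}]$, so $f$ is bounded below. At $x_k$, the trial $\alpha=1$ leads to $x_{k+1}$ and satisfies \eqref{accept} with equality. The method therefore generates the points $x_k$, and $|g_{k_j}|=h_{k_j}=1$ for all $j$.
\end{proof}

\section{Conclusion and discussion}

The convergence of GM\_AOS (Reg) follows from one lower bound on trial lengths and one count. Three things change relative to the proof in \cite{LCL}.

(i) The closed formula for $Q_k$, with its two cases and geometric sums, is replaced by the identity $cM+n=M$.

(ii) The original proof shows that $\alpha_k\|g_k\|^2\to0$, extracts a subsequence of nonvanishing gradients, and derives three further limits along it. It then compares the accepted point with the last rejected one to reach a contradiction. All of this is replaced by choosing the radius $r$ in advance.

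(iii) Termination of the line search, which is implicit in \cite{LCL}, and the explicit bound \eqref{count} come from the same argument.

The proof applies to any trials satisfying \eqref{trials} and any sequence $\eta_k\in(0,1]$ with bounded $Q_k$. By Proposition \ref{sharp}, these are exactly the sequences for which the theorem holds for all such trials.

\begin{thebibliography}{99}

\bibitem{BB} Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. 8(1), 141--148 (1988)

\bibitem{GLL} Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23, 707--716 (1986)

\bibitem{ZH} Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14(4), 1043--1056 (2004)

\bibitem{LCL} Liu, Z., Chu, W., Liu, H.: Two efficient gradient methods with approximately optimal stepsizes based on regularization models for unconstrained optimization. arXiv:1907.01794. See also RAIRO Oper. Res. 56(4), 2403--2424 (2022)

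\bibitem{SS} Sachs, E.W., Sachs, S.M.: Nonmonotone line searches for optimization algorithms. Control Cybernet. 40(4) (2011)

\bibitem{GS} Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. Numer. Algorithms 87(2), 779--796 (2021). Numbering as in arXiv:1911.06072

\bibitem{DM} De Marchi, A.: Proximal gradient methods beyond monotony. J. Nonsmooth Anal. Optim. 4, 10290 (2023). arXiv:2211.04827

\bibitem{Galli} Galli, L., Fox, C., Bartolomaeus, W., Schmidt, M., Rauhut, H.: Flatland: the adventures of gradient descent with large step sizes. arXiv:2606.06722 (2026)

\bibitem{OR} Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)

\bibitem{YL} Yu, Z., Lin, J.: General form of a nonmonotone line search technique for unconstrained optimization. Algorithmic Oper. Res. 4(1), 70--75 (2009)

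\bibitem{CGT} Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. 20(6), 2833--2852 (2010)

\end{thebibliography}
\end{document}
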